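# On fixed-domain asymptotics in Lévy-driven Matérn random field models

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Matérn random field of known smoothness $\nu$ and unknown range, driven by a Lévy noise, is observed at $n$ arbitrary distinct sites in a bounded subset of $\mathbb R^d$, $d\le3$. The exponent of the noise is assumed to be $-\theta|\lambda|^\kappa/\kappa+O(|\lambda|^\beta)$, with known $1\le\kappa\le2$ and $0<\beta<\kappa$. This covers normal inverse Gaussian noise and Gaussian noise with added jumps. For Gaussian noise, $\theta$ is proportional to the usual microergodic parameter. We estimate $\theta$ at the rate $\max\{n^{-1/2},(n\log n)^{-(1-\beta/\kappa)}\}$, uniformly over all designs, and prove asymptotic normality when $\beta<\kappa/2$. The rate is minimax for every design if $\beta\le\kappa/2$, and for separated designs if $\beta>\kappa/2$ and $\nu>d/2$. When $\kappa=2$ and $\beta<1$, a version of the estimator is asymptotically as precise as maximum likelihood would be with the jumps removed.

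**AMS subject classifications:** Primary 62M30; secondary 60G60, 62G20.

**Keywords and phrases:** Asymptotic normality, fixed-domain asymptotics, irregular design, Lévy noise, Matérn covariance, minimax rate, non-Gaussian random field.

## 1. Introduction

Let $L$ be a Lévy white noise on $\mathbb R^d$, $1\le d\le3$, with characteristic exponent $\psi$, Gaussian variance $\theta_G\ge0$ and Lévy measure $\Lambda$. Thus $Ee^{\imath L(u)}=\exp\int\psi(u(y))\,dy$ (cf. Rajput and Rosiński [15]). For a known $\nu>0$ and an unknown $\alpha>0$, put $s=\nu+d/2$ and
$$X(x)=L(g_\alpha(x-\cdot)),\qquad \int e^{-\imath\xi'x}g_\alpha(x)\,dx=(\alpha^2+\|\xi\|^2)^{-s/2}.\tag{1}$$
If $L$ has finite variance $v$ per unit volume, the covariance function of $X$ is $vG_\alpha$, where $G_\alpha=g_\alpha*g_\alpha$. This is the Matérn covariance function, and $v$ is a known multiple of $\alpha^{2\nu}\operatorname{Var}X(x)$. Bolin [4] and Wallin and Bolin [18] developed (1) as a model for non-Gaussian spatial data.

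We observe $\mathbf X_n=(X(x_1),\dots,X(x_n))'$. The *design* $\{x_1,\dots,x_n\}$ is any set of $n$ distinct points of $[0,T]^d$, and it may change with $n$. Write $\Sigma_\alpha=(G_\alpha(x_i-x_j))_{i,j\le n}$.

For Gaussian $L$, Zhang [20] showed that $v$ can be estimated consistently while $\alpha$ cannot. Wang and Loh [19], extending the case $d=1$ of Du, Zhang and Mandrekar [7], proved that for any fixed $\alpha_1>0$,
$$\sqrt n\,(n^{-1}\mathbf X_n'\Sigma_{\alpha_1}^{-1}\mathbf X_n-v)\to N(0,2v^2)\quad\text{in law}.\tag{2}$$
Their theorem places no condition on the design. They point out that their method depends on the Gaussian assumption. That assumption remains in the later likelihood theory, from Kaufman and Shaby [12] to Castruccio [6].

Section 4 shows that two things change when the noise has finite variance and jumps. First, on well spread designs the estimator in (2) does not settle near any constant, even if $\alpha_1=\alpha$. Second, $v$ is no longer the parameter that calibrates prediction intervals. On designs that become dense, a normalized kriging error has variance tending to $v$, but its limit law is $N(0,\theta_G)$. We therefore take as our target the scale of the noise at high frequency.

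Fix $1\le\kappa\le2$, $0<\beta<\kappa$ and $M>1$. Let $\mathcal P$ be the class of models (1) with $\alpha\in[1/M,M]$ such that, for some $\theta\in[1/M,M]$,
$$\Big|\psi(\lambda)+\frac{\theta|\lambda|^\kappa}{\kappa}\Big|\le M|\lambda|^\beta,\qquad\forall\lambda\in\mathbb R.\tag{3}$$
The constants $\kappa,\beta,M$ are known. Apart from (3), $\psi$ is unknown. A drift may be added to $L$, since our estimators ignore a constant mean. With $M$ large enough, the main examples are these.

- Gaussian noise plus jumps with $\int|z|^\beta\Lambda(dz)<\infty$ has $\kappa=2$ and $\theta=\theta_G$. Without jumps, $\theta=v$.
- Normal inverse Gaussian noise has $\psi(\lambda)=\theta[(a^2-b^2)^{1/2}-\{a^2-(b+\imath\lambda)^2\}^{1/2}]$ with $|b|<a$. It satisfies (3) with $\kappa=1$ and every $\beta\in(0,1)$.

Our estimators are built from blocks of sites. Distances are measured in the maximum norm, and $Q(b,r)$ is the closed cube with centre $b$ and radius $r$. Given integers $m\ge2$ and $\ell\ge1$, start with all sites available. Repeat the following steps, for $j=1,2,\dots$, while at least $m$ sites are available.

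1. Among the cubes that are centred at an available site and contain at least $m$ available sites, take a smallest one, $Q(b_j,r_j)$.
2. Cut $Q(b_j,2r_j)\setminus Q(b_j,r_j)$ into $\ell$ concentric shells of equal width. Select a shell with the fewest available sites.
3. Let $B_j$ be the set of available sites in the closed cube enclosed by this shell. Withdraw $B_j$ and the sites in the shell.

This produces blocks $B_1,\dots,B_J$. Fix an integer $K\ge2s+12/\beta$, and let $k_0$ be the dimension of the space of polynomials of degree less than $K$. Let $\mathcal C_j$ be the space of *contrasts* on $B_j$, that is, of signed measures on $B_j$ that annihilate these polynomials. Given contrasts $\mu_1,\dots,\mu_N$ and $\lambda>0$, define
$$Y_i=\int X\,d\mu_i,\qquad \Phi_n=\frac1N\sum_{i=1}^N\cos(\lambda Y_i),\qquad \hat\theta_n=-\frac{\kappa}{\lambda^\kappa}\log\Phi_n,\tag{4}$$
with $\hat\theta_n=1$ if $\Phi_n\le0$. Finally, put
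$$p=1-\beta/\kappa,\qquad \varepsilon_n=\max\{n^{-1/2},(n\log n)^{-p}\}.$$

There are three main results. The first holds for every design and uses one contrast per block.

**Theorem 1.** *Fix $\alpha_1>0$ and take $m=k_0+1$, $\ell=1$. For each $j\le J$ choose any $\mu_j\in\mathcal C_j$ such that $e_j=g_{\alpha_1}*\mu_j$ satisfies $\|e_j\|_\kappa=1$. Let $\lambda=1$ if $\beta\le\kappa/2$. Otherwise let $\lambda=(\eta\log n)^{1/\kappa}$, where $0<\eta<(\beta-\kappa/2)/M$.*

*(a) We have $\hat\theta_n-\theta=O_P(\varepsilon_n)$, uniformly over $\mathcal P$ and over all designs.*

*(b) If $\beta<\kappa/2$, then for every model in $\mathcal P$ and every sequence of designs, $(\hat\theta_n-\theta)/\varsigma_n(\hat\theta_n)\to N(0,1)$ in law. Here*
$$\varsigma_n^2(\theta)=\frac{\kappa^2}{J^2}\sum_{i,j=1}^J\Big[\frac12\sum_{\pm}\exp\Big\{\frac\theta\kappa\big(2-\|e_i\pm e_j\|_\kappa^\kappa\big)\Big\}-1\Big]\asymp\frac1n.$$

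**Remark.** In particular, the scale of a normal inverse Gaussian Matérn field has asymptotically valid confidence intervals of length of order $n^{-1/2}$ on any design. The range, skewness and tail parameters need not be estimated.

The second result recovers (2), with its constant, in the presence of jumps. When $\kappa=2$, write $X=X^G+X^\Lambda$, where the two independent summands are driven by the Gaussian part of $L$ and by the rest of $L$.

**Theorem 2.** *Let $\kappa=2$, $\beta<1$ and $\alpha_1>0$. In (4), use all elements of an orthonormal basis of each $\mathcal C_j$ for the norm $\|g_{\alpha_1}*\mu\|_2$. Suppose that $\ell\to\infty$, $\ell^{4K+1}=o(m)$ and $\lambda\to0$, and that $m$ and $1/\lambda$ are $n^{o(1)}$. Then for every model in $\mathcal P$ and every sequence of designs,*
$$\hat\theta_n=n^{-1}(\mathbf X_n^G)'\Sigma_{\alpha_1}^{-1}\mathbf X_n^G+o_P(n^{-1/2}).\tag{5}$$
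*Consequently $\sqrt n(\hat\theta_n-\theta)\to N(0,2\theta^2)$ in law.*

**Remark.** The variance $2\theta^2/n$ is the Cramér–Rao bound when $\alpha$ is known and there are no jumps. One admissible choice is $m=\lceil\log n\rceil$, $\ell=\lceil\log m\rceil$, $\lambda=1/m$. Once the blocks are formed, the linear algebra takes $O(nm^2)$ operations.

The third result concerns optimality. A sequence of designs is *separated* if distinct sites are at distance at least $h=c_0n^{-1/d}$ for a fixed $c_0>0$. Regular grids are separated.

**Theorem 3.** *Suppose either that (a) $\beta\le\kappa/2$ and the designs are arbitrary, or that (b) $\beta>\kappa/2$, $\nu>d/2$ and the designs are separated. Then there is $c>0$ such that, for all large $n$, every estimator $\tilde\theta_n$ satisfies*
$$\sup_{\mathcal P}P(|\tilde\theta_n-\theta|\ge c\varepsilon_n)\ge1/4.$$

**Remark.** Thus for $\nu>d/2$, root-$n$ estimation uniformly over $\mathcal P$ and all designs is possible if and only if $\beta\le\kappa/2$. We do not determine the minimax rate when $\beta>\kappa/2$ and $\nu\le d/2$, and we do not treat $\kappa<1$.

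The closest earlier results concern processes sampled at equally spaced times. Aït-Sahalia and Jacod [1] studied the scale of a stable process perturbed by another Lévy process, where the boundary $\beta=\kappa/2$ appears. For $\kappa=2$, Jacod and Reiss [10] obtained the rate $\varepsilon_n$, and Jacod and Todorov [11] obtained efficiency from empirical characteristic functions. The form of (4), and the matching of two exponents on an interval in Section 7, come from this literature. For Lévy-driven moving averages and fields on regular grids, see [2, 3, 14]. Polynomial contrasts at scattered sites were used for Gaussian fields by Loh, Sun and Wen [13], and Stein [17] compared blocks with tapers. The choice of a small cube and a sparse shell is borrowed from geometric separator arguments (cf. Har-Peled [8]).

The difficulty here is that $X$ has no independent increments, and the sites may cluster on many scales at once. To our knowledge, no limit theorem or minimax rate for $\theta$ was previously available for non-Gaussian fields (1) on arbitrary designs.

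Section 2 describes the blocks and their contrasts, and Section 3 bounds the dependence between contrasts. Section 4 treats the Gaussian likelihood and kriging. Theorems 1 to 3 are proved in Sections 5 to 7. All lemmas are proved in the Appendix.

Throughout, $c$ and $C$ are positive constants that do not depend on $n$, $m$, $\ell$, the design or the member of $\mathcal P$. For separated designs they may depend on $c_0$. We write $\|\cdot\|_q$ for the $L^q(\mathbb R^d)$ norm, $\kappa'$ for the exponent conjugate to $\kappa$, and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. Also $\mu(f)=\int f\,d\mu$, so that $\mu(X)=L(g_\alpha*\mu)$.

## 2. Blocks and contrasts

**Lemma 1.** *We have $r_1\le\dots\le r_J\le T$, $m\le|B_j|\le Cm$ and $c(n-m)/m\le J\le n/m$. At most $m+Cn/\ell$ sites belong to no block. The $i$th largest radius is at most $Ci^{-1/d}$. For all $x$ and all $R\ge r>0$,*
$$\#\{j:r_j\ge r,\ B_j\cap Q(x,R)\ne\emptyset\}\le C\ell(R/r)^d.\tag{6}$$

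Since $0<p<1$ and $d\le3$, it follows that
$$\sum_jr_j^{dp}\le CJ^{1-p},\qquad\sum_jr_j^2\le CJ^{1/3}.\tag{7}$$

The coefficients of a normalized contrast may be arbitrarily large when sites nearly coincide. We avoid them by duality. Let $\mathcal D_\alpha=(\alpha^2-\Delta)^{s/2}$. For a finitely supported $\mu$ and a Schwartz function $f$,
$$\mu(f)=\int(g_\alpha*\mu)\,\mathcal D_\alpha f.\tag{8}$$

**Lemma 2.** *For $0<\rho\le4T$, $1\le q\le\infty$ and every Schwartz function $f$,*
$$\|\mathcal D_\alpha f\|_q\le C\rho^{-s}\max_{|\gamma|\le s+2}\rho^{|\gamma|}\|D^\gamma f\|_q.$$

The next lemma shows that a contrast depends mainly on the noise near its block, and only slightly on $\alpha$.

**Lemma 3.** *Let $\mu\in\mathcal C_j$, $e=g_{\alpha_1}*\mu$ and $u=g_\alpha*\mu$, with $\|e\|_\kappa=1$. Let $\rho_j(y)$ be the distance from $y$ to $B_j$. Then*
$$|e(y)|+|u(y)|\le C\rho_j(y)^{-d/\kappa}\{1+\rho_j(y)/r_j\}^{-(K-s)},\tag{9}$$
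$$\int|u|^\beta\le Cr_j^{dp},\qquad\|u-e\|_\kappa\le Cr_j^2.\tag{10}$$

Let $P_j$ be the orthogonal projection of $L^2(\mathbb R^d)$ onto $\{g_{\alpha_1}*\mu:\mu\in\mathcal C_j\}$. Efficiency rests on the fact that the following bound does not grow with $m$.

**Lemma 4.** *For every $j$, $\sum_{i>j}\|P_jP_i\|_{HS}^2\le C\ell^{4K+1}$.*

## 3. Some probability inequalities

In this section the contrasts are those of Theorem 1. Put $u_j=g_\alpha*\mu_j$ and
$$\omega_j=|u_j|^{\kappa/2}+|u_j|^{\beta/2}+|e_j|^{\kappa/2},\qquad w_{ij}=\int\omega_i\omega_j.$$

**Lemma 5.** *Let $\lambda\ge1$ and $\zeta=(\cos\lambda Y_j)_{j\le J}$. For smooth functions $F,\tilde F:[-1,1]^J\to\mathbb C$,*
$$|\operatorname{Cov}(F(\zeta),\tilde F(\zeta))|\le C\lambda^\kappa\sum_{i,j}w_{ij}\sup|\partial_iF|\,\sup|\partial_j\tilde F|.$$

**Lemma 6.** *For every $j$, $\sum_{i\ge j}w_{ij}^{4/5}\le C$.*

The restriction to $i\ge j$ is needed, because one large block may interact with many small ones. Together the two lemmas give
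$$\operatorname{Var}\Big(\sum_{j\in\mathcal A}\cos\lambda Y_j\Big)\le C\lambda^\kappa|\mathcal A|,\qquad\forall\mathcal A\subseteq\{1,\dots,J\}.\tag{11}$$

## 4. The Gaussian likelihood and kriging

Let $H_n$ be the span in $L^2(\mathbb R^d)$ of the functions $g_\alpha(x_i-\cdot)$. Put $\mathbf g_y=(g_\alpha(x_i-y))_{i\le n}$ and
$$a_n(y)=\mathbf g_y'\Sigma_\alpha^{-1}\mathbf g_y=\sup\{u(y)^2:u\in H_n,\ \|u\|_2=1\}.$$
Then $a_n=\sum_if_i^2$ for any orthonormal basis $f_1,\dots,f_n$ of $H_n$, so $\int a_n=n$.

**Lemma 7.** *Let the designs be separated.*

*(a) There is a subset of a fixed cube, of measure at least $c$, on which $c\le a_n/n\le C$.*

*(b) If $\nu>d/2$, then $a_n\le Cn$ everywhere. Moreover there are at most $Cn$ disjoint cubes $A$, each of volume $|A|\ge c/n$, such that $\sum_A|A|\inf_Au^2\ge c\|u\|_2^2$ for all $u\in H_n$.*

The next two propositions do not assume (3), and their constants may depend on the noise.

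**Proposition 1.** *Let $L$ have mean zero and finite variance $v$, with jumps $z_k$ at locations $y_k$. For every design,*
$$\tilde v_n:=n^{-1}\mathbf X_n'\Sigma_\alpha^{-1}\mathbf X_n=\theta_G+\frac1n\sum_kz_k^2a_n(y_k)+\epsilon_n,\qquad E\epsilon_n^2=\frac{2v^2}n.$$
*If $\Lambda\ne0$ and the designs are separated, there are no constants $t_n$ for which $\tilde v_n-t_n\to0$ in probability.*

*Proof.* We have $n\tilde v_n=\sum_iL(f_i)^2$. Order $\mathbb R^d$ by the first coordinate $y^{(1)}$, and apply Itô's formula to the martingales $L(f_i1\{y^{(1)}\le t\})$. Their quadratic variations add up to $n\theta_G+\sum_kz_k^2a_n(y_k)$. The remaining stochastic integral has second moment
$$4v^2\iint_{\tilde y^{(1)}<y^{(1)}}\Big\{\sum_if_i(y)f_i(\tilde y)\Big\}^2d\tilde y\,dy=2v^2n.$$

For the last claim, fix a compact set of nonzero jump sizes with positive $\Lambda$-measure. The number of such jumps in the set of Lemma 7(a) is Poisson with mean in $[c,C]$. Their contribution to $n^{-1}\sum z_k^2a_n(y_k)$ is zero with probability at least $c$, and exceeds $c$ with probability at least $c$. It is independent of the rest of that sum, so the sum cannot concentrate. □

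**Proposition 2.** *Let $L$ have mean zero and finite variance $v$. Suppose that the designs become dense in $[0,T]^d$ and omit a point $x_0\in[0,T]^d$. Let $\hat X_n$ and $\tau_n^2$ be the simple kriging predictor of $X(x_0)$ and the kriging variance, both computed from $G_{\alpha_1}$. Then $\{X(x_0)-\hat X_n\}/\tau_n$ has variance tending to $v$ and converges in law to $N(0,\theta_G)$.*

*Proof.* Write the normalized error as $\mu_n(X)$. Put $e=g_{\alpha_1}*\mu_n$ and $f=g_{\alpha_1}*e$, suppressing the dependence on $n$. Then $\|e\|_2=1$, $f(x_i)=0$ for $1\le i\le n$, and $f(x_0)=\tau_n$. The function $e$ lies in the closed span of $\{g_{\alpha_1}(x-\cdot):x\in[0,T]^d\}$ and is orthogonal to the members with $x$ in the design. Hence $e\to0$ weakly.

Let $\varphi$ be smooth and compactly supported, with $0\le\varphi\le1=\varphi(x_0)$. Then $\int e\,\mathcal D_{\alpha_1}(\varphi f)=\mu_n(\varphi f)=1$. In the frequency domain, $\mathcal D_{\alpha_1}\varphi\mathcal D_{\alpha_1}^{-1}-\varphi$ has a kernel bounded by $C(1+\|\tilde\xi\|)^{-1}(1+\|\xi-\tilde\xi\|)^{-d-1}$, so this operator is compact. It follows that $\int\varphi e^2\to1$. Thus $\int_{B^c}e^2\to0$ for every ball $B$ centred at $x_0$.

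Next, $g_\alpha*\mu_n=e+k*e$, where the Fourier transform of $k$ is bounded and square integrable. So $\|k*e\|_2\le\|k\|_2|B|^{1/2}+o(1)$ for every $B$, and therefore $\|k*e\|_2\to0$. This gives the variance, and it remains to find the limit law of $L(e)$.

The function $\psi(t)+\theta_Gt^2/2$ is $O(t^2)$ on $\mathbb R$ and $o(t^2)$ at infinity. Hence for each $\delta>0$,
$$\Big|\int\psi(te)+\frac{\theta_Gt^2}2\Big|\le\delta t^2+C_\delta|B|+Ct^2\int_{B^c}e^2.$$
Let $n\to\infty$, then $|B|\to0$, then $\delta\to0$. □

When $\kappa=2$ and the assumptions of Proposition 2 also hold, normal prediction intervals with variance $\hat\theta_n\tau_n^2$ therefore have asymptotically correct coverage. Those with the true second-order parameter $v$ in place of $\hat\theta_n$ do not, unless $\Lambda=0$.

## 5. Proof of Theorem 1

(a) Here $J\asymp n$, and $\lambda\ge1$ for large $n$. Put $\Phi=\exp(-\theta\lambda^\kappa/\kappa)$ and $\delta_j=\lambda^\kappa r_j^2+\lambda^\beta r_j^{dp}$. By (3) and (10),
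$$Ee^{\imath\lambda Y_j}=\exp\int\psi(\lambda u_j)=\Phi\exp\{O(\delta_j)\}.$$
If $\delta_j>1$ then $r_j\ge c\lambda^{-C}$, and by Lemma 1 there are at most $C\lambda^C$ such blocks. Using (7) for the other blocks, we obtain
$$\Big|\frac{E\Phi_n}{\Phi}-1\Big|\le C\Big(\lambda^\kappa n^{-2/3}+\lambda^\beta n^{-p}+\frac{\lambda^C}{n\Phi}\Big).\tag{12}$$
By (11), $\operatorname{Var}\Phi_n\le C\lambda^\kappa/n$.

If $\beta\le\kappa/2$, then $1/\Phi\le C$. Otherwise $1/\Phi\le n^{\eta M/\kappa}$, where $\eta M/\kappa<1/2-p$. In both cases $\Phi_n/\Phi\to1$ in probability, uniformly. Taking logarithms gives
$$\hat\theta_n-\theta=O_P\big(\lambda^{\beta-\kappa}n^{-p}+\lambda^Cn^{-1/2}/\Phi\big)=O_P(\varepsilon_n).$$

(b) Now $\lambda=1$ and $p>1/2$, so (12) gives
$$\hat\theta_n-\theta=-\frac{\kappa}{J\Phi}\sum_j\bar\zeta_j+o_P(n^{-1/2}),\qquad\bar\zeta_j=\cos Y_j-E\cos Y_j.\tag{13}$$
We use Stein's method in the characteristic function form of Bolthausen [5].

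Call $i$ and $j$ neighbours, written $i\sim j$, if $i=j$ or $w_{ij}\ge J^{-1/8}$. By Lemma 6 there are at most $CJ^{11/10}$ pairs of neighbours, and
$$\sum_{i\not\sim j}w_{ij}\le CJ^{39/40}.\tag{14}$$
Delete the indices with more than $J^{1/5}$ neighbours, and the $\lceil\sqrt J\rceil$ indices with the largest radii. Only $o(J)$ indices are deleted, so by (11) their contribution to (13) is negligible. In the next two paragraphs, sums run over the remaining indices.

Put $S=J^{-1/2}\sum_j\bar\zeta_j$, $S_j=J^{-1/2}\sum_{i\sim j}\bar\zeta_i$ and $f(t)=Ee^{\imath tS}$. Insert
$$e^{\imath tS}=e^{\imath t(S-S_j)}+\imath tS_je^{\imath tS}+O(t^2S_j^2)$$
into $f'(t)=\imath J^{-1/2}\sum_jE(\bar\zeta_je^{\imath tS})$. By Lemma 5 and (14), the first term contributes $O(|t|J^{-1/40})$. Since $|S_j|\le2J^{-3/10}$, the third contributes $O(t^2J^{-1/10})$. The second contributes $-tE(We^{\imath tS})$, where $W=J^{-1}\sum_{i\sim j}\bar\zeta_i\bar\zeta_j$.

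The partial derivatives of $W$ are $O(J^{-4/5})$, so Lemmas 5 and 6 give $\operatorname{Var}W=O(J^{-3/5})$. Also $EW=\operatorname{Var}S+o(1)$ by (14). Hence $f'(t)=-t\operatorname{Var}(S)f(t)+o(1)$ locally uniformly. As $\operatorname{Var}S$ is bounded,
$$f(t)-\exp\{-t^2\operatorname{Var}(S)/2\}\to0.\tag{15}$$

To identify the variance, consider the reference model with range parameter $\alpha_1$ and exponent $-\theta|t|^\kappa/\kappa$. In that model $\varsigma_n^2(\theta)=\kappa^2\Phi^{-2}\operatorname{Var}\Phi_n$. For undeleted $i$ and $j$, (3) and (10) show that the values of $\operatorname{Cov}(\cos Y_i,\cos Y_j)$ in the true and reference models differ by $o(1)$, uniformly. Both values are $O(w_{ij})$, because the proof of Lemma 5 also applies to the reference model.

By Lemma 6, $\sum_{i,j}\min(\delta,w_{ij})\le C\delta^{1/5}J$ for every $\delta>0$. The deleted indices are negligible in both models, so
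$$\kappa^2\Phi^{-2}\operatorname{Var}S=J\varsigma_n^2(\theta)+o(1).$$
The same inequality shows that $J\varsigma_n^2(\cdot)$ is equicontinuous on compact subsets of $(0,\infty)$.

Finally, $|a+b|^\kappa+|a-b|^\kappa\le2(|a|^\kappa+|b|^\kappa)$. By convexity of the exponential, every summand in $\varsigma_n^2(\theta)$ is therefore nonnegative. The diagonal summands equal a positive constant, so $J\varsigma_n^2(\theta)\ge c$. Now (13), (15) and part (a) complete the proof. □

## 6. Proof of Theorem 2

For $d\le3$, the centred Gaussian measures with covariances $\theta G_\alpha$ and $\theta G_{\alpha_1}$ are equivalent on $[0,T]^d$ (Zhang [20]). Since (5) is a statement about convergence in probability, we may prove it assuming that $X^G$ has covariance $\theta G_{\alpha_1}$. The law of $X^\Lambda$ is left unchanged. Write $Y_i=Y_i^G+Y_i^\Lambda$, so that $Y_i^G\sim N(0,\theta)$.

Lemma 1 gives $n\ge N\ge n-m-Cn/\ell-k_0n/m$, so $N/n\to1$. Let $\Pi$ be the projection onto the span of the $g_{\alpha_1}(x_i-\cdot)$, and put $\tilde\Pi=\sum_jP_j$. Since $\Pi P_j=P_j$, Lemma 4 gives
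$$\|\tilde\Pi-\Pi\|_{HS}^2=n-N+\sum_{i\ne j}\|P_jP_i\|_{HS}^2=o(n).$$
The difference between $N^{-1}\sum_i(Y_i^G)^2$ and $n^{-1}(\mathbf X_n^G)'\Sigma_{\alpha_1}^{-1}\mathbf X_n^G$ is a quadratic form in standard Gaussian white noise, with operator $\theta(\tilde\Pi/N-\Pi/n)$. This operator has trace zero and Hilbert–Schmidt norm $o(n^{-1/2})$. Therefore
$$\frac1N\sum_i(Y_i^G)^2=\frac1n(\mathbf X_n^G)'\Sigma_{\alpha_1}^{-1}\mathbf X_n^G+o_P(n^{-1/2})=\theta+O_P(n^{-1/2}).\tag{16}$$

We next remove the jumps. If $\mu_i\in\mathcal C_j$, then (3) and (10) give $|1-Ee^{\imath tY_i^\Lambda}|\le Cr_j^{dp}|t|^\beta$. By the truncation inequality for characteristic functions, $P(|Y_i^\Lambda|>x)\le Cr_j^{dp}x^{-\beta}$. Since $\beta<1$, integration yields $E\min(2,|Y_i^\Lambda|)\le Cr_j^{dp}$. By (7) and $p>1/2$,
$$E\Big|\Phi_n-\frac1N\sum_i\cos\lambda Y_i^G\Big|\le C(m/n)^p=o(\lambda^2n^{-1/2}).$$

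With $\Phi=e^{-\theta\lambda^2/2}$, write $\Phi^{-1}\cos\lambda x=1-\lambda^2(x^2-\theta)/2+F(x)$. Let $\Gamma_{ik}$ be the correlation of $Y_i^G$ and $Y_k^G$. The Hermite expansion of the cosine gives $EF(Y_i^G)=0$ and
$$EF(Y_i^G)F(Y_k^G)=\sum_{a\ge2}\frac{(\theta\lambda^2\Gamma_{ik})^{2a}}{(2a)!}\le C\lambda^8\Gamma_{ik}^2.$$
As $\sum_{i,k}\Gamma_{ik}^2=\|\tilde\Pi\|_{HS}^2=O(n)$, we get $N^{-1}\sum_iF(Y_i^G)=O_P(\lambda^4n^{-1/2})$. Thus
$$\frac{\Phi_n}{\Phi}=1-\frac{\lambda^2}2\Big\{\frac1N\sum_i(Y_i^G)^2-\theta\Big\}+o_P(\lambda^2n^{-1/2}).$$
Taking logarithms and using (16) proves (5).

The limit law follows from (2), applied to $X^G$ under its true law. This remains valid when the design changes with $n$. Indeed, by the Feldman–Hájek theorem, $\Sigma_{\alpha_1}^{-1/2}\Sigma_\alpha\Sigma_{\alpha_1}^{-1/2}-I$ represents a compression of a fixed Hilbert–Schmidt operator to $n$ dimensions. Its trace norm is therefore $o(\sqrt n)$, which implies (2). □

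## 7. Proof of Theorem 3

Take $\alpha=1$. By the two-point testing bound, it suffices to find two members of $\mathcal P$ whose values of $\theta$ differ by at least $c\varepsilon_n$ and whose laws of $\mathbf X_n$ are within $1/2$ in total variation.

Let $\mathbf S$ be the observation vector for the exponent $-|\lambda|^\kappa/\kappa$. Let $V$ be the independently scattered nonnegative random measure with
$$Ee^{-tV(A)}=\exp\{-|A|(2t)^{\kappa/2}/\kappa\}.$$
For $\kappa=2$ this is Lebesgue measure. Comparing characteristic functions, we may take $\mathbf S$ to be conditionally $N(0,\Sigma_V)$ given $V$, where $\Sigma_V=\int\mathbf g_y\mathbf g_y'\,V(dy)$.

(a) Compare $\mathbf S$ with $(1+t/\sqrt n)\mathbf S$. Given $V$, their Kullback–Leibler divergence is at most $Ct^2$. A small fixed $t$ gives the required pair.

(b) *Step 1: a Gaussian summand.* We claim that, with probability tending to one,
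$$\Sigma_V\ge\tau\Sigma_1,\qquad\tau=c(n\log n)^{1-2/\kappa}.\tag{17}$$
This is trivial for $\kappa=2$. For $\kappa<2$, Markov's inequality gives
$$P\{V(A)\le\tau_0|A|\}\le\exp[|A|\{t\tau_0-(2t)^{\kappa/2}/\kappa\}].$$
Choose $t$ and $\tau_0$ so that $(2t)^{\kappa/2}/\kappa=2t\tau_0=C_1n\log n$. For large $C_1$ the probability is at most $n^{-2}$ for each cube $A$ of Lemma 7(b). A union bound and that lemma yield (17).

On the event (17), $\mathbf S$ is conditionally the sum of a $N(0,\tau\Sigma_1)$ vector and an independent vector.

*Step 2: two exponents that agree on an interval.* Let $\chi$ be smooth, even and compactly supported, with $\chi=1$ on $[-1,1]$. Let $k$ have Fourier transform $-|\lambda|^\kappa\chi(\lambda)/\kappa$. Then $k$ is real and even, $\int k=0$, and $|k(z)|\le C(1+|z|)^{-1-\kappa}$. For a large constant $C_2$ and a small constant $c_2$, put
$$U=C_2(n\log n)^{1/\kappa},\qquad\delta=c_2U^{\beta-\kappa}\asymp\varepsilon_n,\qquad k_U(z)=\delta U^{\kappa+1}k(Uz).$$
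Using the positive and negative parts of $k_U$, define the Lévy exponents
$$\psi_0(\lambda)=-\int(1-\cos\lambda z)k_U^+(z)\,dz,\qquad\psi_1(\lambda)=-\frac{\delta|\lambda|^\kappa}\kappa-\int(1-\cos\lambda z)k_U^-(z)\,dz.$$
Since $\int|z|^\beta|k_U|=Cc_2$, the exponents $\psi_i(\lambda)-|\lambda|^\kappa/\kappa$ satisfy (3), with $\theta=1$ and $\theta=1+\delta$ respectively. Moreover
$$\psi_0(\lambda)-\psi_1(\lambda)=\frac\delta\kappa|\lambda|^\kappa\{1-\chi(\lambda/U)\}.$$

*Step 3: interpolation.* For $0\le t\le1$, let $\mathbf Z_t$ be the observation vector for the exponent $(1-t)\psi_0+t\psi_1$. Let $f_t$ be the density of $\mathbf Z_t$ plus an independent $N(0,\tau\Sigma_1)$ vector. The two laws to be compared are those of the independent sums $\mathbf S+\mathbf Z_0$ and $\mathbf S+\mathbf Z_1$. By Step 1 it is enough to show that $\int|f_0-f_1|\to0$.

Differentiating in $t$, the Fourier transform of $f_0-f_1$ at $\mathbf c\in\mathbb R^n$ is
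$$\frac\delta\kappa\int_0^1\!\!\int|\mathbf c'\mathbf g_y|^\kappa\{1-\chi(\mathbf c'\mathbf g_y/U)\}\,e^{-\tau\mathbf c'\Sigma_1\mathbf c/2}\,Ee^{\imath\mathbf c'\mathbf Z_t}\,dy\,dt.$$
For fixed $y$ and $t$, we bound the $L^1$ norm of the inverse transform of the integrand. The last factor corresponds to convolution with a probability measure and can be dropped. After a linear change of variables, what remains is a standard Gaussian function of $n-1$ coordinates, multiplied by
$$F(\xi)=U^\kappa|\xi/R_y|^\kappa\{1-\chi(\xi/R_y)\}e^{-\xi^2/2},\qquad R_y^2=\tau U^2/a_n(y),$$
in the remaining coordinate.

By Lemma 7(b), $R_y^2\ge cC_2^2\log n$. Since $F$ vanishes on $[-R_y,R_y]$, its inverse transform has $L^1$ norm at most
$$C(\|F\|_2+\|F'\|_2)\le CU^\kappa R_y^{-2}e^{-R_y^2/8}.$$
Finally, $\int R_y^{-2}dy=n/(\tau U^2)\le1$ for large $n$. Hence $\int|f_0-f_1|\le CU^\kappa n^{-cC_2^2}$, which tends to zero if $C_2$ is large. □

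## 8. Appendix

The kernels have the representation
$$g_\alpha(x)=\frac1{\Gamma(s/2)}\int_0^\infty t^{s/2-1}e^{-\alpha^2t}(4\pi t)^{-d/2}e^{-\|x\|^2/(4t)}\,dt.$$
It shows that $g_\alpha$ is smooth away from the origin, that its derivatives decay exponentially, and that
$$|D^\gamma g_\alpha(x)|\le C_\gamma\|x\|^{s-d-|\gamma|},\qquad|\gamma|>s-d.\tag{18}$$
The same holds for $G_\alpha$ with $2s$ in place of $s$. All cutoff functions below are smooth, and their derivatives of order $i$ are $O(\rho^{-i})$ when the transition region has width $\rho$.

*Proof of Lemma 1.* Withdrawing sites cannot decrease the smallest radius, so the $r_j$ are nondecreasing. At step $j$, a set of diameter less than $r_j$ contains fewer than $m$ available sites. Hence a cube of radius $R$ contains at most $Cm(1+R/r_j)^d$ of them. In particular, step $j$ withdraws at most $Cm$ sites, of which at most $Cm/\ell$ lie in the selected shell. This proves the claims on $|B_j|$, on $J$ and on the unused sites.

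Consider the blocks that meet $Q(x,R)$ and have $r\le r_j<2r$. They lie in $Q(x,R+8r)$, and all their sites are available when the first of them is formed. So there are at most $C(1+R/r)^d$ of them. Taking $R=T$ and summing over dyadic values of $r$ gives $\#\{j:r_j\ge r\}\le Cr^{-d}$. This bounds the $i$th largest radius.

The same summation shows that at most $C\{(R/r)^d+\log(2\ell)\}$ of the blocks in (6) have $r_j<2\ell R$. Every later block is at distance greater than $r_j/\ell$ from $B_j$. So at most one block in (6) has $r_j\ge2\ell R$. □

*Proof of Lemma 2.* We adapt an argument from Stein [16], Chapter V. Put $R=4T\alpha/\rho\ge\alpha$ and $k=\lceil s/2\rceil$. The symbol of $\mathcal D_\alpha$ equals
$$\Big(1-\frac{R^2-\alpha^2}{R^2+\|\xi\|^2}\Big)^{s/2}(R^2+\|\xi\|^2)^{s/2-k}(R^2+\|\xi\|^2)^k.$$
The fraction is the Fourier transform of a positive measure of mass at most one. By the binomial series, the first factor is the transform of a measure of total variation at most $\sum_i|\binom{s/2}i|<\infty$. The second factor is the transform of a positive measure of mass $R^{s-2k}$. Therefore $\|\mathcal D_\alpha f\|_q\le CR^{s-2k}\|(R^2-\Delta)^kf\|_q$, and the lemma follows. □

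*Proof of Lemma 3.* Write $r=r_j$ and $\rho=\rho_j(y)$. We first prove (9) for $e$.

Suppose that $\rho\ge4r$. Subtract from $g_{\alpha_1}(y-\cdot)$ its Taylor polynomial of degree $K-1$ at $b_j$. Multiply the result by a cutoff that equals one on $Q(b_j,2r)$ and is supported in $Q(b_j,3r)$, and call the product $f$. Then $e(y)=\mu(f)$. By (18), $r^{|\gamma|}|D^\gamma f|\le Cr^K\rho^{s-d-K}$ for $|\gamma|\le K$. So (8) and Lemma 2 give
$$|e(y)|\le Cr^{K-s+d/\kappa'}\rho^{s-d-K}\le C\rho^{-d/\kappa}(r/\rho)^{K-s}.$$

Suppose next that $\rho<4r$. Let $\tilde y\in Q(y,\rho/2)$ and $|\gamma|=K$. Let $f$ be $D^\gamma g_{\alpha_1}(\tilde y-\cdot)$ multiplied by a cutoff that vanishes on $Q(\tilde y,\rho/8)$ and equals one outside $Q(\tilde y,\rho/4)$. Then $D^\gamma e(\tilde y)=\mu(f)$. By (8), (18) and Lemma 2,
$$|D^\gamma e(\tilde y)|\le C\rho^{-s}\rho^{s-d-K+d/\kappa'}=C\rho^{-K-d/\kappa}.\tag{19}$$
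Thus on $Q(y,\rho/2)$, $e$ is within $C\rho^{-d/\kappa}$ of a polynomial of degree less than $K$. That polynomial has $L^\kappa$ norm at most $C$ on this cube, so by equivalence of norms it is bounded there by $C\rho^{-d/\kappa}$. This proves (9) for $e$.

The moments of $e$ of order less than $K$ vanish. Hölder's inequality on $Q(b_j,4r)$ and (9) outside it give $\int\|y-b_j\|^3|e(y)|\,dy\le Cr^{3+d/\kappa'}$. A Taylor expansion of the heat kernel then yields $\|\exp(t\Delta)e\|_\kappa\le C\min\{1,(r^2/t)^{3/2}\}$. Integrating over $t$, we get $\|(1-\Delta)^{-1}e\|_\kappa\le Cr^2$.

Now $u-e$ is obtained from $(1-\Delta)^{-1}e$ by the Fourier multiplier
$$(1+\|\xi\|^2)\Big[\Big(\frac{\alpha_1^2+\|\xi\|^2}{\alpha^2+\|\xi\|^2}\Big)^{s/2}-1\Big].$$
This is a constant plus a smooth function whose derivatives of order $i$ are $O(\|\xi\|^{-2-i})$. By dyadic decomposition it is the transform of a finite measure. Hence $\|u-e\|_\kappa\le Cr^2$.

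In particular $\|u\|_\kappa\le C$, so the proof of (9) applies to $u$ as well. The bound on $\int|u|^\beta$ follows from Hölder's inequality on $Q(b_j,4r)$ and from (9) outside it, since $\beta(K-s)>d$. □

*Proof of Lemma 4.* Fix $i>j$. Put $r=r_j$, and let $\rho\ge r$ be the distance from $b_j$ to $B_i$. Let $\varphi$ be a cutoff that equals one on the cube enclosed by the shell selected at step $j$, and is supported in the $r/(2\ell)$-neighbourhood $Q^+$ of that cube. The distance from $Q^+$ to $B_i$ is at least $\max\{r/(2\ell),\rho-2r\}\ge\rho/(8\ell)$.

Let $\mu\in\mathcal C_i$ with $\|g_{\alpha_1}*\mu\|_2=1$, and put $f=G_{\alpha_1}*\mu$. The argument for (19), with $G_{\alpha_1}$ in place of $g_{\alpha_1}$ and $\kappa=2$, gives $|D^\gamma f|\le C(\rho/\ell)^{\nu-K}$ on $Q^+$ for $|\gamma|=K$. Let $F_\mu$ be $\varphi$ times the difference between $f$ and its Taylor polynomial of degree $K-1$ at $b_j$. Then
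$$|D^\gamma F_\mu|\le C\ell^{2K}r^{K-|\gamma|}\rho^{\nu-K},\qquad|\gamma|\le K.\tag{20}$$

For $\tilde\mu\in\mathcal C_j$, the inner product of $g_{\alpha_1}*\tilde\mu$ and $g_{\alpha_1}*\mu$ equals $\tilde\mu(f)=\tilde\mu(F_\mu)$. By (8), $P_j(g_{\alpha_1}*\mu)=P_j\mathcal D_{\alpha_1}F_\mu$.

For fixed $x$, $D^\gamma F_\mu(x)$ is linear in $\mu$. So the sum of its squares over an orthonormal basis of $\mathcal C_i$ is at most the square of the bound (20). Integrating over $Q^+$ and applying Lemma 2, we obtain
$$\|P_jP_i\|_{HS}^2\le C\ell^{4K}r^{d-2s+2K}\rho^{2\nu-2K}=C\ell^{4K}(r/\rho)^{2(K-\nu)}.$$
Since $2(K-\nu)>d$, we can sum over dyadic ranges of $\rho$ using (6). □

*Proof of Lemma 5.* Let $Y$ be an infinitely divisible vector with Gaussian covariance $\Sigma$ and Lévy measure $\mathcal N$. The identity of Houdré, Pérez-Abreu and Surgailis [9] states that, for smooth bounded $f,\tilde f$ with bounded derivatives, $\operatorname{Cov}(f(Y),\tilde f(Y))$ equals
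$$\int_0^1E\Big[\nabla f(Y)'\Sigma\nabla\tilde f(Y^t)+\int\{f(Y+x)-f(Y)\}\{\tilde f(Y^t+x)-\tilde f(Y^t)\}\mathcal N(dx)\Big]dt,$$
where $Y^t$ is a suitably coupled copy of $Y$.

In our case $\Sigma_{ij}=\theta_G\int u_iu_j$, and $\mathcal N$ is the image of $\Lambda(dz)\,dy$ under $(z,y)\mapsto(zu_j(y))_j$. Use $|\cos(a+x)-\cos a|\le|e^{\imath x}-1|$, together with the Cauchy–Schwarz bound
$$\theta_G|ab|+\int|e^{\imath az}-1|\,|e^{\imath bz}-1|\,\Lambda(dz)\le2|\operatorname{Re}\psi(a)|^{1/2}|\operatorname{Re}\psi(b)|^{1/2}.$$
The lemma follows because (3) gives $|\operatorname{Re}\psi(\lambda u_j)|^{1/2}\le C\lambda^{\kappa/2}\omega_j$. □

*Proof of Lemma 6.* By Lemma 3, $r_i\le T$ and $\beta(K-s)\ge3d+2$, we have $\|\omega_i\|_2\le C$ and
$$\omega_i(y)\le C\rho_i(y)^{-d/2}\{1+\rho_i(y)/r_i\}^{-d-1}.\tag{21}$$
Put $q=4/5$, so that $q(d+1)>d$. For $k\ge2$ let $R=2^kr_j$ and $Q_k=Q(b_j,R)$. We claim that
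$$\sum_{i\ge j}\|\omega_i1_{Q_k}\|_2^q\le C2^{kd}.\tag{22}$$

By (6), at most $C2^{kd}$ blocks with $i\ge j$ meet $Q(b_j,2R)$. Consider next the blocks whose distance from $b_j$ lies in $(\rho,2\rho]$, where $\rho=2^aR$ and $a\ge1$. For these, (21) gives
$$\|\omega_i1_{Q_k}\|_2\le C2^{-ad/2}\min(1,r_i/\rho)^{d+1}.$$
For each integer $t\ge0$, at most $C2^{td}$ of them have $r_i\ge2^{-t}\rho$, again by (6). Their total contribution to (22) is therefore at most $C2^{-aqd/2}$. Summing over $a$ proves (22).

For $k\ge3$, (21) shows that $\omega_j$ has $L^2$ norm at most $C2^{-k(d+1)}$ on $Q_k\setminus Q_{k-1}$. The Cauchy–Schwarz inequality and the subadditivity of $x^q$ now give
$$\sum_{i\ge j}w_{ij}^q\le C\sum_{k\ge2}2^{-kq(d+1)}2^{kd}\le C.\qquad\square$$

*Proof of Lemma 7.* Let $u=\sum_ic_ig_\alpha(\cdot-x_i)$ have $\|u\|_2=1$. Let $\varphi$ be a cutoff with $\varphi(0)=1$, supported in $Q(0,1/3)$. Applying (8) and Lemma 2 to $f=\sum_ic_i\varphi((\cdot-x_i)/h)$ gives
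$$\sum_ic_i^2\le Ch^{-2\nu}.\tag{23}$$
Applying them to a cutoff multiple of $g_\alpha(y-\cdot)$ gives $a_n(y)\le Ce^{-c\|y\|}$ outside $Q(0,3T)$. So there is a fixed cube $Q_0$ with $\int_{Q_0^c}a_n\le1/2$.

Let $k$ be a Schwartz function whose Fourier transform equals one on the unit ball. For $R\ge1/h$, put $k_R=R^dk(R\,\cdot)$ and $g^\sharp=g_\alpha-k_R*g_\alpha$. Then $\|g^\sharp\|_2^2\le CR^{-2\nu}$ and
$$u=k_R*u+\sum_ic_ig^\sharp(\cdot-x_i).\tag{24}$$
By (23) and the Cauchy–Schwarz inequality,
$$a_n(y)\le CR^d+Ch^{-2\nu}\sum_ig^\sharp(y-x_i)^2.\tag{25}$$

(a) Take $Rh$ to be a large constant, so that the last term of (25) has integral at most $n/4$. Then $\int_{Q_0}\min(a_n/n,C_1)\ge1/4$ for some constant $C_1$. Hence $a_n/n\ge1/(8|Q_0|)$ on a subset of $Q_0$ of measure at least $1/(8C_1)$. By Markov's inequality, the set where $a_n/n>16C_1$ has at most half that measure.

(b) Now $s>d$, and integration by parts in the frequency domain gives
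$$|g^\sharp(y)|\le CR^{d-s}(1+R\|y\|)^{-d-1}.$$
With $R=1/h$, separation and (25) yield $a_n\le Ch^{-d}\le Cn$.

For $0<t\le1/R$, let $\operatorname{osc}(y)$ be the supremum of $|u(\tilde y)-u(y)|$ over $\tilde y\in Q(y,t)$. Apply Young's inequality to the first term of (24). Apply (23), separation and the bound on $g^\sharp$ to the second. This gives
$$\|\operatorname{osc}\|_2\le CRt+C(Rh)^{d-s}.$$
Take $Rh$ to be a large constant and then $t/h$ to be a small constant, so that the right side is at most $1/4$.

Cover $Q_0$ by $O(n)$ disjoint cubes $A$ of side $t$. For $y\in A$ we have $\inf_A|u|\ge|u(y)|-\operatorname{osc}(y)$. Since $\int_{Q_0}u^2\ge1/2$,
$$\Big(\sum_A|A|\inf_Au^2\Big)^{1/2}\ge2^{-1/2}-\frac14.\qquad\square$$
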